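# Single-stage versus multi-stage prescribed-time optimization: sharp limits on the control input under continuous feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time algorithms for distributed optimization are expected to reach the optimum with bounded control inputs, and harder problems are often handled by adding stages. This paper determines how regular the inputs can be for smooth convex problems. The algorithms considered have finitely many stages, observe each agent's data along its own continuous trajectory, and depend continuously on the data within each stage. On any connected undirected graph, one single-stage algorithm is exact at the prescribed time in three settings. If the constraints are absent or satisfy a Hölder error bound, its inputs are bounded for strongly convex costs and integrable for convex costs. For strongly convex costs with arbitrary feasible convex constraints, its trajectories have finite 2-variation. In every dimension $n\ge2$, additional stages cannot improve the last two exponents. No algorithm of this kind guarantees $L^q$ inputs with $q>1$ in the second setting, or finite $p$-variation with $p<2$ in the third. None solves all solvable problems with convex costs and arbitrary convex constraints.

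## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs through exchanges between neighbors. A prescribed-time algorithm must deliver an exact minimizer at an instant $T$ chosen by the user. The usual device is a gain that diverges at $T$, while the errors decay fast enough to keep the control input bounded [3].

Many such algorithms build on the zero-gradient-sum (ZGS) flow [2] and run several stages in sequence. Zhou, Wei, Cao and Liu [1] formalized the multi-stage and single-stage structures. They also proposed a single-stage ZGS algorithm for unconstrained problems with strongly convex costs. Two questions arise once that setting is left.

1. Can the inputs remain bounded when strong convexity is dropped or general convex constraints are added? If not, what is the best substitute?
2. A later stage can exploit everything that the earlier stages have learned. Does this make better inputs possible?

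This paper answers both questions for smooth convex data. Constraints are called *regular* if they satisfy a Hölder error bound, which includes the unconstrained case. There are three contributions.

1. *Finite-stage structure.* The structures of [1] are placed in a model with two requirements: data are observed along the agents' continuous trajectories, and each stage depends continuously on the data. Memory, communication and computation between stages are unrestricted.
2. *Single-stage algorithm.* One gradient algorithm attains every positive entry of Table I on connected undirected graphs. It needs no Hessians, initial conditions or problem constants.
3. *Multi-stage limits.* For $n\ge2$, the negative entries of Table I hold for all algorithms in the model, even when the number of stages is chosen online. In particular, bounded inputs cannot be guaranteed for a strongly convex quadratic cost with one smooth convex constraint.

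**Table I. Guarantees over each problem class ($n\ge2$)**

| Costs | Constraints | Attained with one stage | Impossible with finitely many stages |
|---|---|---|---|
| strongly convex | regular | bounded input | — |
| convex | regular | input in $L^1$ | input in $L^q$, $q>1$ |
| strongly convex | arbitrary convex | finite 2-variation | finite $p$-variation, $p<2$ |
| convex | arbitrary convex | — | reaching a solution |

Section II collects the definitions and states the problem. Section III presents the model, related work and the theorems. Section IV gives an example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $r_+=\max\{r,0\}$. The $l$th coordinate of $x$ is $x^{(l)}$. Bold letters stack the agents' vectors. The symbols $c,C$ denote positive constants that may depend on the problem and change from line to line.

## II. Preliminaries

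### A. Scaling function and input regularity

As in [1], the scaling function is
$$\varrho(t)=\frac{T^h}{(T-t)^h},\qquad t\in[0,T),\quad h>0 .$$
The input of agent $i$ is its velocity $\dot x_i$.

**Definition 1.** For $p\ge1$, a curve $x$ on $[0,T]$ has *finite $p$-variation* if the sums $\sum_l\|x(\tau_{l+1})-x(\tau_l)\|^p$ are bounded over all finite sequences $\tau_0<\tau_1<\cdots$.

An input in $L^1$ gives finite 1-variation, that is, finite length. An input in $L^q$ with $q>1$ also gives a Hölder continuous trajectory.

### B. Graph theory

The graph has $N$ nodes, weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. If it is connected, then
$$\boldsymbol x^\top(L\otimes I_n)\boldsymbol x\ge c\max_i\|x_i-x_1\|^2. \tag{1}$$

### C. Convex analysis

If $H$ is differentiable and $\gamma$-strongly convex with minimizer $m$, then
$$\tfrac\gamma2\|x-m\|^2\le H(x)-H(m)\le\tfrac1{2\gamma}\|\nabla H(x)\|^2. \tag{2}$$

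A curve $\zeta$ on an interval is *self-contracted* if, for every $\sigma$, the distance $\|\zeta(s)-\zeta(\sigma)\|$ is nonincreasing in $s$ for $s\le\sigma$.

**Lemma 1** ([13], [14]). Every bounded self-contracted curve in a finite-dimensional Euclidean space has finite length.

### D. Problem formulation

Agent $i$ holds a cost $f_i$ and a constraint function $g_i$. The network must solve
$$\min_{x\in X}\ \sum_{i=1}^Nf_i(x),\qquad X=\{x\in\mathbb R^n:\ g_i(x)\le0\text{ for all }i\}. \tag{3}$$
An unconstrained agent has $g_i\equiv-1$. The following assumptions hold throughout.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** All $f_i$ and $g_i$ are convex and $C^\infty$, and (3) has a solution.

The costs are called *strongly convex* if $\nabla^2f_i\succeq\gamma I_n$ for all $i$ and some $\gamma>0$.

**Definition 2.** The constraints are *regular* if every bounded set admits $C,\alpha>0$ such that, on that set,
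$$\operatorname{dist}(x,X)\le C\max_i\,(g_i(x))_+^{\alpha}.$$

Regularity holds under Slater's condition. By the Łojasiewicz inequality [17], it also holds for all real-analytic constraints, including affine and polynomial ones.

Write $f(\boldsymbol x)=\sum_if_i(x_i)$, let $f^*$ be the optimal value of (3), and define
$$P(\boldsymbol x)=\tfrac14\sum_i(g_i(x_i))_+^4+\tfrac12\boldsymbol x^\top(L\otimes I_n)\boldsymbol x .$$
This function is convex and $C^3$. Problem (3) amounts to minimizing $f$ on $S=\{P=0\}=\{\mathbf 1_N\otimes x:x\in X\}$.

**Lemma 2.** For all $\boldsymbol x$ and $\boldsymbol w$,
$$(\boldsymbol w^\top\nabla P)^2\le2P\,\boldsymbol w^\top\nabla^2P\,\boldsymbol w. \tag{4}$$
If the constraints are regular, every bounded set admits $a\in(0,\frac12]$ and $c,C>0$ such that, on that set,
$$\operatorname{dist}(\boldsymbol x,S)\le CP^a,\qquad\|\nabla P\|\ge cP^{1-a}. \tag{5}$$

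*Proof.* The summand $\frac14(g_i)_+^4$ has gradient $(g_i)_+^3\nabla g_i$ and Hessian at least $3(g_i)_+^2\nabla g_i\nabla g_i^\top$, so it satisfies (4). The Cauchy–Schwarz inequality gives (4) for the quadratic summand, and then for the sum.

On a bounded set, (1) gives $\|x_i-x_1\|\le CP^{1/2}$, and hence $(g_i(x_1))_+\le CP^{1/4}$. Definition 2 at $x_1$ yields the first part of (5). The second follows from the convexity bound $P\le\|\nabla P\|\operatorname{dist}(\boldsymbol x,S)$. ∎

## III. Main Results

### A. Finite-stage structure

Fix $N$, $n$, $T$, the graph and $\boldsymbol x(0)$. A problem is identified with its data $\mathcal D=(f_i,g_i)_{i=1}^N$. A sequence of problems *converges* to $\mathcal D$ if the differences of the data, and each of their derivatives, tend to zero uniformly.

**Definition 3.** A *finite-stage algorithm* for a class of problems assigns to each $\mathcal D$ in the class

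- instants $0=t_0<\dots<t_k=T$, where $k$ and the instants may depend on $\mathcal D$;
- a continuous trajectory $\boldsymbol x$ on $[0,T]$, absolutely continuous on $[t_j,\tau]$ whenever $t_j<\tau<t_{j+1}$.

Another problem in the class *matches $\mathcal D$ up to $t_j$* if, for each $i$, the data of agent $i$ in the two problems coincide on a neighborhood of $x_i([0,t_j])$. For every $j<k$, the following are required.

- **(A1) Local observation.** A problem that matches $\mathcal D$ up to $t_j$ has the same instants $t_0,\dots,t_{j+1}$ and the same trajectory on $[0,t_j]$.
- **(A2) Continuity within a stage.** If problems that match $\mathcal D$ up to $t_j$ converge to $\mathcal D$, their trajectories converge to $\boldsymbol x$ uniformly on $[t_j,\tau]$ for every $\tau\in(t_j,t_{j+1})$.

The algorithm *solves* the class if $x_1(T)=\dots=x_N(T)$ is always a solution of (3). It is *single-stage* if $k=1$ for every problem.

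**Remark 1.** Suppose that each stage is a differential equation with unique solutions. Suppose also that its right-hand side is continuous in time, in the states, and in finitely many derivatives of $f_i,g_i$ evaluated at $x_i$. Then uniqueness gives (A1), and continuous dependence [18, Ch. II, Thm. 3.2] gives (A2).

The gains may diverge arbitrarily fast at the end of a stage. The duration, equations and auxiliary initial values of a stage may depend in any way on earlier observations. Definition 3 therefore covers both structures of [1] under continuous feedback, and also their centralized versions.

### B. Input regularity: earlier work

Bounded inputs are part of the design goal in recent prescribed-time results for strictly or strongly convex costs [4], [5]. In particular, [5, Thm. 2] handles local linear equality constraints with a multi-stage ZGS design. The equilibrium-seeking method of [6] works with a smoothed stationarity condition. The limitations in [7] concern the robustness of a class of time-varying gains.

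The algorithm below is a time-rescaled penalty flow of the type studied by Attouch and Czarnecki [8]. Its asymptotic convergence under growth conditions or strong convexity belongs to that theory; see also [9]. Without either hypothesis, related methods are shown to approach the solution set in distance [10]. The new content of Theorem 1 is the regularity of the motion.

The closest negative results are [11] and [12]. Bolte and Pauwels [11] construct a smooth convex problem whose Tikhonov path has infinite length, which concerns one particular method. Zhang et al. [12] exclude finite-budget accuracy guarantees for zero-respecting methods in simple bilevel optimization. Theorem 2 concerns every algorithm in Definition 3, including those that complete a limiting process and reuse its exact result.

The lower-bound proof uses the resisting-oracle idea [15] and nested cuts of the kind found in convex body chasing [16]. Its main additional step is to hide the cuts from all completed stages.

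### C. A single-stage algorithm

For $t\in[0,T)$, agent $i$ runs
$$\dot x_i=-2\varrho\dot\varrho\Big[\nabla f_i(x_i)+e^{\varrho}\Big((g_i(x_i))_+^3\nabla g_i(x_i)+\sum_ja_{ij}(x_i-x_j)\Big)\Big]. \tag{6}$$
The input is zero from $T$ onward.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that the constraints are regular or the costs are strongly convex. For every initial state, (6) has a unique solution on $[0,T)$, and all $x_i(t)$ converge to one solution of (3) as $t\to T^-$. Moreover:

1. If the constraints are regular, then $\int_0^T\|\dot{\boldsymbol x}\|\,dt<\infty$.
2. If the constraints are regular and the costs are strongly convex, then $\dot{\boldsymbol x}$ is bounded and tends to zero as $t\to T^-$.
3. If the costs are strongly convex, then $\boldsymbol x$ has finite 2-variation, with no constraint qualification.

*Proof.* Set $s=\varrho^2\in[1,\infty)$, $\beta(s)=e^{\sqrt s}$ and $H_s=f+\beta(s)P$. Primes denote derivatives in $s$. Then $\beta'=\beta/(2\sqrt s)$, and (6) becomes
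$$\boldsymbol x'=-\boldsymbol w,\qquad\boldsymbol w=\nabla H_s(\boldsymbol x),\qquad\big(H_s(\boldsymbol x)\big)'=-\|\boldsymbol w\|^2+\beta'P. \tag{7}$$
The vector field is $C^1$, so there is a unique maximal solution.

*Part 1.* Let $\boldsymbol x^*$ minimize $f$ on $S$, and put
$$R=1+\|\boldsymbol x-\boldsymbol x^*\|,\qquad\boldsymbol z=\boldsymbol x^*+(\boldsymbol x-\boldsymbol x^*)/R .$$
Convexity gives $P(\boldsymbol z)\le P(\boldsymbol x)/R$. The function $\nabla f(\boldsymbol x^*)^\top(\cdot-\boldsymbol x^*)$ is nonnegative on $S$. Applying (5) on the unit ball around $\boldsymbol x^*$ therefore gives
$$f^*-f(\boldsymbol x)\le-R\,\nabla f(\boldsymbol x^*)^\top(\boldsymbol z-\boldsymbol x^*)\le CR\,\big(P(\boldsymbol x)/R\big)^a .$$
Thus $V=\frac12\|\boldsymbol x-\boldsymbol x^*\|^2$ satisfies
$$V'\le f^*-H_s(\boldsymbol x)\le R\sup_{u\ge0}(Cu^a-\beta u)\le C(1+V)\beta^{-a/(1-a)}. \tag{8}$$
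The last factor is integrable. Hence the solution is bounded and exists for all $s\ge1$.

Now apply (5) on a bounded set containing the trajectory. With the resulting exponent $a$, set $\kappa=1/(1-a)\in(1,2]$ and $\eta=\beta^\kappa P$. Then $\beta\|\nabla P\|\ge c\eta^{1/\kappa}$. Since $\nabla f$ is bounded along the trajectory, whenever $\eta$ exceeds a fixed constant,
$$P'=-\nabla P^\top\nabla f-\beta\|\nabla P\|^2\le-\tfrac\beta2\|\nabla P\|^2,$$
and so
$$\eta'\le-c\beta^{\kappa-1}\eta^{2/\kappa}+\eta .$$
For $\eta\ge1$ and large $s$, the right side is negative because $2/\kappa\ge1$. Therefore $\eta$ is bounded, which implies
$$\beta P=O(s^{-r})\quad\text{for every }r>0. \tag{9}$$

Choose $K$ such that $\beta'P\le K^2s^{-4}$ for all $s\ge1$. For $s<\sigma$, convexity, the inequality $H_s\le H_\sigma$ and (7) give
$$\begin{aligned}
\boldsymbol x'(s)^\top\big(\boldsymbol x(s)-\boldsymbol x(\sigma)\big)&\le H_\sigma(\boldsymbol x(\sigma))-H_s(\boldsymbol x(s))\\
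&\le K^2\int_s^\sigma u^{-4}\,du\le\frac{K^2}{s^2}\Big(\frac1s-\frac1\sigma\Big).
\end{aligned}$$
One extra coordinate absorbs the right side. Indeed, the curve $\zeta(s)=(\boldsymbol x(s),K/s)$ satisfies $\zeta'(s)^\top(\zeta(s)-\zeta(\sigma))\le0$, so it is self-contracted. By Lemma 1, $\boldsymbol x$ has finite length and converges.

The limit lies in $S$ by (9). If its cost exceeded $f^*$, the inequality $V'\le f^*-f(\boldsymbol x)$ would eventually make $V$ negative. The limit is therefore optimal. Length is unchanged by the change of time, so Part 1 follows.

*Part 2.* Let $Q=\beta\boldsymbol w^\top\nabla^2P\,\boldsymbol w$. Since $\boldsymbol w'=-\nabla^2H_s\,\boldsymbol w+\beta'\nabla P$, inequality (4) gives
$$\tfrac12(\|\boldsymbol w\|^2)'\le-\gamma\|\boldsymbol w\|^2-Q+\sqrt{2\beta PQ}\le-\gamma\|\boldsymbol w\|^2+\tfrac12\beta P .$$
By (9), $\boldsymbol w$ decays faster than every power of $s$. Consequently,
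$$\|\dot{\boldsymbol x}\|=\tfrac{2h}{T}\,s^{1+1/(2h)}\|\boldsymbol w\|\to0 .$$

*Part 3.* For $\lambda\ge0$, let $\boldsymbol m(\lambda)$ and $v(\lambda)$ be the minimizer and the minimum of $f+\lambda P$. The function $v$ is concave, nondecreasing and at most $f^*$. Thus $f(\boldsymbol m)\le f^*$ and $\lambda P(\boldsymbol m)\le f^*-v(0)$. It follows that $\boldsymbol m(\lambda)$ tends to the unique solution $\boldsymbol x^*$ as $\lambda\to\infty$. For $\lambda<\mu$, inequality (2) gives
$$\tfrac\gamma2\|\boldsymbol m(\mu)-\boldsymbol m(\lambda)\|^2\le(f+\lambda P)(\boldsymbol m(\mu))-v(\lambda)\le v(\mu)-v(\lambda). \tag{10}$$

Define the nonnegative functions
$$G(s)=H_s(\boldsymbol x)-v(\beta),\qquad\Delta(s)=v(\beta)-v(\beta/2).$$
The substitution $\theta=\sqrt s$ shows that
$$\int_1^\infty\frac{\Delta}{\sqrt s}\,ds=2\int_1^\infty\big(v(e^\theta)-v(e^\theta/2)\big)\,d\theta\le2\ln2\,\big(f^*-v(0)\big).$$
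Since $f+\frac\beta2P\ge v(\beta/2)$, one has $\beta P\le2(G+\Delta)$. By (7), almost everywhere,
$$G'\le-\|\boldsymbol w\|^2+(G+\Delta)/\sqrt s .$$
Hence $G$ is bounded on bounded intervals, and the solution is global by (2). When $\sqrt s\ge1/\gamma$, inequality (2) also gives
$$G'\le-\tfrac12\|\boldsymbol w\|^2+\Delta/\sqrt s .$$
As $G\ge0$, both $\|\boldsymbol w\|^2$ and $|G'|$ are integrable. So is $G$, by (2). Therefore $G\to0$ and $\boldsymbol x\to\boldsymbol x^*$.

It remains to bound the increments. If $0<\sigma-s\le1$, then
$$\|\boldsymbol x(\sigma)-\boldsymbol x(s)\|^2\le\int_s^\sigma\|\boldsymbol w\|^2 .$$
If $\sigma-s>1$, both $G(s)$ and $G(\sigma)$ are at most $\int_s^\sigma(G+|G'|)$. Then (2) and (10) give
$$\|\boldsymbol x(\sigma)-\boldsymbol x(s)\|^2\le\frac6\gamma\Big[2\int_s^\sigma(G+|G'|)+v(\beta(\sigma))-v(\beta(s))\Big].$$
Summing over any partition gives a bound independent of the partition. ∎

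**Remark 2.** Part 2 covers the problem of [1] and extends it to convex inequality constraints. By Remark 1, (6) is a single-stage algorithm in the sense of Definition 3. Its gain grows very quickly, and no robustness to measurement noise is claimed.

### D. Limits of multi-stage algorithms

**Theorem 2.** Let $n\ge2$ and $N\ge1$. The following statements concern problems satisfying Assumption 2 and algorithms as in Definition 3.

**(a)** Suppose a finite-stage algorithm solves all unconstrained problems. Let $\omega:(0,T]\to(0,\infty)$ be nondecreasing with $\omega(0^+)=0$. Then, for some unconstrained problem,
$$\sup_{t\ne\tau}\frac{\|x_1(t)-x_1(\tau)\|}{\omega(|t-\tau|)}=\infty .$$
In particular, for some such problem the input belongs to no $L^q$ with $q>1$.

**(b)** Suppose a finite-stage algorithm solves all constrained problems with costs $f_i(x)=\frac12\|x\|^2$. Then, for one of them, $x_1$ has infinite $p$-variation for every $p\in[1,2)$. In particular, its input is not integrable.

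**(c)** No finite-stage algorithm solves all constrained problems with costs $f_i(x)=x^{(2)}$.

The obstruction persists when each agent's own constraint is well behaved and can be projected onto. Let $\pi_i$ be the projection onto $\{g_i\le0\}$. An algorithm *with projections* is defined as in Definition 3, except that matching also requires the data of agent $i$ to coincide near $\pi_i(x_i([0,t_j]))$.

**Theorem 3.** Let $n\ge3$ and $N\ge2$. Parts (b) and (c) of Theorem 2 also hold for algorithms with projections, even on the subclass in which every $g_i$ takes a negative value.

The two theorems are proved together, after the hard problems and two lemmas have been introduced.

**Planar functions.** Fix a smooth convex function $\psi$ that vanishes exactly on $(-\infty,0]$, satisfies $0\le\psi'\le1$, and has $\psi'=1$ on $[1,\infty)$. For a closed disc $D\subset\mathbb R^2$ with center $o$ and radius $R$, put
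$$b_D(y)=\sqrt{1+\|y-o\|^2}-\sqrt{1+R^2}.$$
This function is smooth and convex, and $\{b_D\le0\}=D$.

Write $y(x)=(x^{(1)},x^{(2)})$. Choose a closed disc $D_0$ containing neither $0$ nor $y(x_1(0))$, and set $\bar\varphi=\psi\circ b_{D_0}$. Let $\mathcal Y$ consist of the smooth convex functions $\varphi\ge\bar\varphi$ that equal $\bar\varphi$ on $\{\bar\varphi\ge1\}$ and have a nonempty zero set $Z(\varphi)$.

All these zero sets lie in the compact set $D_0$. Hence $\mathcal Y$ is complete in the usual metric for uniform convergence of every derivative. Call $\varphi$ *round* if $Z(\varphi)$ is a finite intersection of closed discs and has nonempty interior.

**Hard problems.** Each $\varphi\in\mathcal Y$ defines a problem and a target set $\Sigma(\varphi)$ as follows.

| Case | Costs | Constraint | $\Sigma(\varphi)$ |
|---|---|---|---|
| (a) | $f_1=\varphi\circ y$, the others zero | none | $Z(\varphi)$ |
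| (b) | $f_i=\frac12\Vert x\Vert^2$ | $g_1=\varphi\circ y$ | the point of $Z(\varphi)$ of least norm |
| (c) | $f_i=x^{(2)}$ | $g_1=\varphi\circ y$ | the points of $Z(\varphi)$ with least second coordinate |

For Theorem 3, use instead $g_1=\varphi\circ y-x^{(3)}$ and $g_2=x^{(3)}$. All other agents are unconstrained. These problems satisfy Assumption 2, and every solution $x$ has $y(x)\in\Sigma(\varphi)$.

Fix one case and an algorithm that solves its class. The *probes* are the planar curve $y(x_1(t))$ and, for Theorem 3, also $y(\pi_1(x_1(t)))$. The *trace* on a time interval is the union of their images.

The projection $\pi_1$ is nonexpansive. Its value at a point is unchanged if $\varphi$ is unchanged near the corresponding probe, because local minimizers of convex problems are global. It also depends continuously on $\varphi$, uniformly on bounded sets, because the set $\{g_1\le0\}$ in Theorem 3 varies continuously in Hausdorff distance.

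Thus each probe is a 1-Lipschitz function of $x_1$. Moreover, (A1) and (A2) apply to the probes whenever $\varphi$ is kept fixed near the earlier trace.

**Lemma 3 (hidden cut).** Let $\varphi\in\mathcal Y$ and let $E\subset\mathbb R^2$ be compact. Let $D$ be a closed disc that meets $Z(\varphi)$ and contains $E\cap Z(\varphi)$ in its interior. Then there are functions in $\mathcal Y$, arbitrarily close to $\varphi$, that equal $\varphi$ on $E$ and have zero set $Z(\varphi)\cap D$.

*Proof.* The function $\varphi$ is positive on the compact set $E\cap\{b_D\ge0\}$. The ratio $b_D/\varphi$ is bounded on $\{\bar\varphi\ge1\}$, since both functions grow linearly. For large $K$, it follows that $b_D-K\varphi<0$ on $E\cup\{\bar\varphi\ge1\}$. Define the smoothed maximum
$$\varphi_\varepsilon=\varphi+\varepsilon\,\psi(b_D-K\varphi),\qquad0<\varepsilon\le1/K .$$
The map $(u,b)\mapsto u+\varepsilon\psi(b-Ku)$ is convex and nondecreasing in each argument, so $\varphi_\varepsilon$ is convex. The added term is nonnegative and vanishes on $E\cup\{\bar\varphi\ge1\}$. The zero set of $\varphi_\varepsilon$ is $Z(\varphi)\cap D$. Hence $\varphi_\varepsilon\in\mathcal Y$, and $\varphi_\varepsilon\to\varphi$ as $\varepsilon\to0$. ∎

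In cases (a) and (b), call $\varphi$ *bad* if its trajectory has, respectively, the infinite supremum or the infinite $p$-variations stated in Theorem 2. In case (c), no function is called bad.

The next lemma shows that, in the absence of bad functions, the target can be kept hidden for one more stage.

**Lemma 4.** Suppose that no function is bad. Let $\varphi_0$ be round, and let $t_j<T$ be one of its instants. Let $E$ be a compact neighborhood of its trace on $[0,t_j]$, with $E\cap\Sigma(\varphi_0)=\emptyset$.

Then, for every $\delta>0$, there is a round $\varphi$ within distance $\delta$ of $\varphi_0$ such that $\varphi=\varphi_0$ on $E$, and $\Sigma(\varphi)$ meets neither $E$ nor the trace of $\varphi$ on $[0,t_{j+1}]$.

*Proof.* Let $\mathcal F$ be the closed subset of $\mathcal Y$ on which $\varphi=\varphi_0$ on $E$. By (A1), its members share the instants $t_0,\dots,t_{j+1}$ and the trace on $[0,t_j]$. By (A2), their trajectories and probes on $[t_j,\tau]$ depend continuously on $\varphi\in\mathcal F$ for each $\tau<t_{j+1}$.

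Assume that the conclusion fails for some $\delta$. A sequence of cuts will force $x_1$ to make infinitely many moves.

*Step 1: regions for the targets in cases (b) and (c).* Let $\nu(q)=q$ in case (b) and $\nu(q)=(0,1)$ in case (c). Write $q\prec z$ if $\nu(q)^\top(z-q)>0$.

The set $Z(\varphi_0)$ is strictly convex and avoids the origin. Hence $\Sigma(\varphi_0)$ is a single point $q^*$, and $q^*\prec z$ for every other $z\in Z(\varphi_0)$. Since $q^*\notin E$, the open set
$$U=\{q\in\operatorname{int}Z(\varphi_0)\setminus E:\ q\prec z\text{ for all }z\in E\cap Z(\varphi_0)\}$$
contains all interior points of $Z(\varphi_0)$ near $q^*$. Fix $\bar q\in U$.

We choose compact regions $B_1,B_2,\ldots\subset U$, each the closure of a connected open set, such that
$$q\prec z\quad\text{for all }q\in B_l\text{ and }z\in A_l:=\overline{\textstyle\bigcup_{m>l}B_m}. \tag{11}$$
Let $d_l$ denote the diameter of $B_l$.

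In case (c), take a small $a>0$ and set
$$B_l=\bar q+[-a,a]\times[-2a4^{-l},-a4^{-l}].$$
Then (11) holds and $d_l\ge2a$.

In case (b), use polar coordinates with $\bar q=(\bar r,\bar\vartheta)$, and set
$$a_l=\frac{a}{\sqrt l\,\ln(l+1)},\qquad r_l=\bar r\exp\Big(-5\sum_{m\ge l}a_m^2\Big),$$
$$B_l=\{(r,\vartheta):\ r_l\le r\le r_le^{a_l^2},\ |\vartheta-\bar\vartheta|\le a_l\}.$$
Since $\sum a_l^2<\infty$, a small $a$ ensures $B_l\subset U$ and $a_l<\frac12$ for all $l$. For $q\in B_l$ and $z\in A_l$,
$$\frac{q^\top z}{\|q\|^2}\ge e^{4a_l^2}\cos2a_l\ge(1+4a_l^2)(1-2a_l^2)>1,$$
which is (11). Also $d_l\ge2r_1\sin a_l$, so
$$\sum_ld_l^{\,p}=\infty\quad\text{for every }p\in[1,2). \tag{12}$$

*Step 2: forcing one move.* We construct round functions $\varphi_l$, nested closed balls $\mathcal U_l\subset\mathcal F$ centered at $\varphi_l$, and instants
$$t_j=\tau_0'<\tau_1<\tau_1'<\tau_2<\dots<t_{j+1}.$$
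The ball $\mathcal U_0$ has radius $\delta$. In cases (b) and (c), the construction maintains $B_m\subset\operatorname{int}Z(\varphi_l)$ for all $m>l$.

Suppose that step $l-1$ is complete, and choose $\tau_l\in(\tau_{l-1}',t_{j+1})$. In case (a), first let $B_l$ be any closed disc in $\operatorname{int}Z(\varphi_{l-1})$, with diameter $d_l$. Then take $\tau_l$ so late that
$$\omega(t_{j+1}-\tau_l)\le d_l/l. \tag{13}$$
In all cases, $B_l\cap E=\emptyset$.

Consider the probes of $\varphi_{l-1}$. Two closed discs of radius $d_l/5$ cannot cover the connected set $\operatorname{int}B_l$. The trace on $[t_j,\tau_l]$ is compact and has finite length, hence zero area. Thus $B_l$ contains a closed disc $O_l$, with center $q_l$, such that

- $O_l$ misses the trace on $[t_j,\tau_l]$;
- $O_l$ is at distance greater than $d_l/5$ from every probe at time $\tau_l$.

In case (a), put $D_l=O_l$. In cases (b) and (c), let $D_l$ have center $q_l+R\nu(q_l)$ and radius $R\|\nu(q_l)\|$. A point $z$ is interior to this disc exactly when
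$$\|z-q_l\|^2<2R\,\nu(q_l)^\top(z-q_l).$$
By (11) and the definition of $U$, a large $R$ places the compact set $A_l\cup(E\cap Z(\varphi_0))$ in $\operatorname{int}D_l$.

Apply Lemma 3 to $\varphi_{l-1}$ and $D_l$. The resulting function $\varphi_l\in\mathcal F$ is round. Its target is $O_l$ in case (a) and $\{q_l\}$ in the other cases, where the later regions remain interior to its zero set. Choose $\varphi_l$ so close to $\varphi_{l-1}$ that it is interior to $\mathcal U_{l-1}$ and both properties of $O_l$ hold for its own probes.

The conclusion of the lemma fails for $\varphi_l$, and its target misses $E$. Hence one of its probes meets $O_l$ by time $t_{j+1}$. This cannot happen on $[0,t_j]$, where the trace lies in $E$, or on $[t_j,\tau_l]$. So that probe moves by more than $d_l/5$ after $\tau_l$, and $x_1$ does too. By continuity, there is $\tau_l'\in(\tau_l,t_{j+1})$ with
$$\|x_1(\tau_l')-x_1(\tau_l)\|>d_l/5. \tag{14}$$
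By (A2), inequality (14) holds throughout some closed ball $\mathcal U_l\subset\mathcal U_{l-1}$ centered at $\varphi_l$, with positive radius at most $2^{-l}$.

*Step 3: the limit.* By completeness, the balls $\mathcal U_l$ have a common element. Its trajectory satisfies (14) for every $l$, on pairwise disjoint intervals. In case (a) it is bad by (13), and in case (b) it is bad by (12). In case (c), the bound $d_l\ge2a$ contradicts the uniform continuity of $x_1$ on $[0,T]$. Every case gives a contradiction. ∎

*Proof of Theorems 2 and 3.* Suppose that no function is bad, which is automatic in case (c).

The function $\varphi^0=\bar\varphi$ is round, and its probes start outside $D_0$. For the first probe, this is the choice of $D_0$. If the second probe were in $D_0$, the vanishing of $\nabla\bar\varphi$ there would make $x_1-\pi_1(x_1)$ parallel to the third axis. The two probes would then coincide, a contradiction. Choose a compact neighborhood $E_0$ of the initial probes that misses $D_0$.

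Suppose that $\varphi^j$ is round and that $E_j$ is a compact neighborhood of its trace on $[0,t_j]$, disjoint from $\Sigma(\varphi^j)$. Since the algorithm solves this problem, $t_j<T$. Lemma 4 with $\delta=2^{-j}$ gives a round function $\varphi^{j+1}$ equal to $\varphi^j$ on $E_j$. Its compact target misses $E_j$ and its trace on $[0,t_{j+1}]$. Choose a compact neighborhood $E_{j+1}$ of these two sets that still misses the target.

This recursion never stops, and $\varphi^j$ converges to some $\varphi^\infty\in\mathcal Y$. Since the sets $E_j$ increase, $\varphi^\infty=\varphi^j$ on $E_j$ for every $j$. By (A1), the problem defined by $\varphi^\infty$ has $t_j<T$ for every $j$. This contradicts the finiteness of its number of stages.

Hence a bad function exists in cases (a) and (b), and no solving algorithm exists in case (c). For the last claim of (a), take $\omega(\delta)=1/\ln(eT/\delta)$. The resulting trajectory is not Hölder continuous of any order, so its input lies in no $L^q$ with $q>1$. ∎

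**Remark 3.** The exponent 2 has the same origin in both directions. By (10), moving the penalized minimizer a distance $d$ raises the optimal value by at least a multiple of $d^2$. The regions in case (b) force a move of size $d$ while raising the value by only a multiple of $d^2$.

**Remark 4.** Neither requirement in Definition 3 can simply be removed.

1. Suppose that agents may evaluate their data at auxiliary points whose motion is not counted. Two stages then give bounded inputs in the first three rows of Table I: run (6) on auxiliary states with horizon $T/2$, and then move along a segment. One stage still does not suffice in the second and third rows, because (A1) is vacuous for single-stage algorithms.
2. Feedback that is discontinuous in the data is not covered. For example, one unconstrained agent can move in the direction $-\nabla f/\|\nabla f\|$ with speed $\pi(1+\ell^2)/(2T)$, where $\ell$ is the distance traveled, and stop at a minimizer. The gradient curve has finite length by Lemma 1, so the agent arrives before $T$ with bounded speed. This law violates (A2), since an arbitrarily small gradient produces full speed.

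## IV. Example

The following example is analytical. Let $N=n=2$ and
$$f_1(x)=f_2(x)=\tfrac12\|x-(0,1)\|^2,\qquad g_{1,2}(x)=\|x\|^2\mp2x^{(1)}.$$
The two constraint sets are discs that touch only at the origin, which is therefore the solution. Slater's condition fails. No Lagrange multipliers exist either, because the constraint gradients at the origin are horizontal and the cost gradient is vertical. A method that must converge to an exact KKT pair cannot solve this problem.

However, $\max\{g_1,g_2\}\ge\|x\|^2$, so the constraints are regular with $\alpha=\frac12$. By Theorem 1, algorithm (6) brings both agents to the origin at time $T$ with bounded inputs, from any initial states.

The absence of multipliers is thus compatible with bounded inputs. The obstruction in Theorem 3 uses constraint sets whose contact is too flat for any Hölder error bound.

## V. Conclusions

For smooth convex problems in dimension at least two, this paper has identified the sharp integrability and variation exponents of prescribed-time motion under local observation and continuous feedback. Strong convexity together with regular constraints allows bounded inputs. Dropping strong convexity leaves integrable inputs, dropping regularity leaves finite 2-variation, and dropping both makes the class unsolvable in this model. One single-stage algorithm attains all three positive guarantees, and no finite number of stages improves the exponents. The lower bounds do not cover the scalar case, infinitely many stages, or feedback that is discontinuous in the data.

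## References

[1] S. Zhou, Y. Wei, J. Cao, and Y. Liu, "Multi/Single-stage structured zero-gradient-sum approach for prescribed-time optimization," arXiv:2310.18915.

[2] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[4] G. Zuo, M. Li, and L. Zhu, "Small-gain theorem based distributed prescribed-time convex optimization for networked Euler-Lagrange systems," arXiv:2407.19496.

[5] "Prescribed-time constrained distributed optimization over weight-unbalanced directed graphs: an enhanced zero-gradient-sum approach," arXiv:2612.46398.

[6] L. Mudrik, I. Kaminer, S. Kragelund, and A. H. Clark, "Prescribed-time distributed generalized Nash equilibrium seeking," arXiv:2603.16865.

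[7] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.

[8] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations*, vol. 248, 2010.

[9] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, "Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics," arXiv:2505.14389.

[10] P. Latafat, A. Themelis, S. Villa, and P. Patrinos, "On the convergence of proximal gradient methods for convex simple bilevel optimization," arXiv:2305.03559.

[11] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

[12] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530.

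[13] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[14] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, 2015.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh, "Nested convex bodies are chaseable," in *Proc. ACM-SIAM SODA*, 2018.

[17] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[18] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
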